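# A Simple Approach to Subspace Detection by Thresholded Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering needs an affinity matrix with no edges between different clusters. The main theorem of Fan et al. (2022) gives a range of regularization parameters for which thresholded least squares representation produces such a matrix. Its proof is a perturbation expansion followed by the solution of a quadratic inequality. In this paper, we replace that argument with a monotonicity argument. First, we write each coefficient as a constant minus a sum of nonnegative terms. Raising and lowering the weights in this sum proves subspace detection in two inequalities, under a weaker hypothesis. Second, we show that the published range contains two algebraic slips, which make the theorem false as printed. Our result covers the whole corrected range, and neither term of our condition can be reduced by a constant factor. Finally, we give a short self-contained proof of the stability theorem of the same paper.

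## 1 Introduction

Subspace clustering groups the columns of a matrix $X\in\mathbb R^{m\times n}$ according to the subspaces near which they lie. A common method is to express each column through the others and use the coefficients as edge weights. For $\lambda>0$, the least squares representation (LSR) of Lu et al. (2012) minimizes $\frac12\|X-XC\|_F^2+\frac\lambda2\|C\|_F^2$, which gives
$$C=(X^\top X+\lambda I)^{-1}X^\top X.\tag{1}$$
Since $C$ is dense, only the $\tau$ entries of largest magnitude in each column are kept.

Fan et al. (2022) use this construction in their automated spectral clustering method. Their Theorem 3.7, which we take as their main theorem, says that for suitable $\lambda$ every surviving entry joins two points of the same subspace. The proof measures how far the entries of $C$ are from those of a projector. Thresholding, however, depends only on the order of the entries, and the order can be found directly. This paper makes three contributions.

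- We prove subspace detection by monotonicity (Theorem 3.3). The proof uses only the singular value decomposition (SVD), and it applies unchanged to kernel LSR.
- We correct the published range of $\lambda$ and recover all of the corrected range (Corollary 3.4). One family of examples shows that the printed statement is false and that our condition is tight (Section 4).
- We prove the other theorem in their main text, on the relative-eigen-gap, without the stability theorem that its original proof cites (Theorem 3.5).

## 2 Related work

**Least squares and thresholding.** Peng et al. (2012) thresholded ridge regression coefficients and studied when the coefficients of an exact representation are largest within a subspace. Heckel and Bölcskei (2013) analyzed thresholded correlations in a random model. The formula expressing LSR as a shrinkage of singular values is standard; see Peng et al. (2015), who relate LSR to the shape interaction matrix of Costeira and Kanade (1998). The deterministic model below, and the idea of applying this formula to it, are due to Fan et al. (2022). We know of no proof of their guarantee other than the original one.

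**Eigen-gap and stability.** Meilă et al. (2005) showed that two partitions with nearly minimal normalized cut are close when the eigen-gap is large. Fan et al. (2022) deduce their Theorem 3.4 from that result. Our direct proof uses the familiar strategy of comparing both partitions with an eigenspace. Its key inequality, which we reprove, is the curvature lemma of Vu and Lei (2013). We claim no new idea in that part.

## 3 Subspace Detection via Monotonicity

### 3.1 Preliminary Knowledge

The indices $[n]$ are partitioned into $k\ge2$ nonempty clusters $C_1,\dots,C_k$, one for each subspace, and $C_{\pi(i)}$ is the cluster containing $i$. To *truncate $C$ by $\tau$*, we take absolute values, zero the diagonal, and retain the $\tau$ largest entries of each column. The affinity matrix is the average of the result and its transpose.

**Definition 3.1 (Subspace Detection Property).** The truncated matrix has the subspace detection property if each of its nonzero entries has both indices in one cluster. The affinity matrix then has this property too.

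**Definition 3.2 (Deterministic Model; Fan et al., 2022).** The columns of $X$ are noisy samples from $k$ subspaces whose sum has dimension $d<m\le n$. Write
$$X^\top X=V\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)V^\top,$$
where $V$ is orthogonal, $\sigma_1\ge\dots\ge\sigma_n\ge0$, and $\sigma_d>0$. Put $\gamma=\sigma_{d+1}/\sigma_d$ and $p_{ij}=\sum_{l\le d}v_{il}v_{jl}$. We assume:

1. for each $i$, at least $\bar\tau$ indices $j\in C_{\pi(i)}$ satisfy $|p_{ij}|>\alpha$;
2. $|p_{ij}|\le\beta$ whenever $j\notin C_{\pi(i)}$;
3. $|v_{il}v_{jl}|\le\mu$ for all $i,j,l$.

Because the diagonal is zeroed, we do not count $j=i$ in condition 1. One may instead count it and keep the diagonal, as the original proof does. Theorem 3.3 and its proof are the same under both conventions.

Let $\Delta=\alpha-\beta$ and $f_l=\sigma_l^2/(\sigma_l^2+\lambda)$. Since $\sigma_l=0$ for $l>m$, formula (1) becomes
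$$c_{ij}=\sum_{l=1}^m f_l\,v_{il}v_{jl},\qquad 1\ge f_1\ge\dots\ge f_m\ge0.\tag{2}$$
The proofs of the results below are in Appendix B.

### 3.2 A Monotone Dissimilarity for LSR with Thresholding

The terms in (2) have mixed signs, so bounds on the weights $f_l$ cannot be substituted directly. Adding $\mu$ to each product removes this obstacle. Define
$$h_{ij}:=\mu\sum_{l=1}^m f_l-|c_{ij}|=\min_{s=\pm1}\ \sum_{l=1}^m f_l\,(\mu+s\,v_{il}v_{jl}).\tag{3}$$
The first expression shows that truncation keeps the entries with the smallest $h_{ij}$. In the second, every bracket lies in $[0,2\mu]$, so $h_{ij}$ is nondecreasing in every weight. The shift is the elementary one that turns a correlation of sign vectors into a Hamming distance. Raising the weights within a cluster and lowering them between clusters gives the two sides of the following condition.

**Theorem 3.3.** *Let $X$ satisfy Definition 3.2, and let $\lambda>0$ satisfy*
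$$\mu d-\alpha+2\mu(m-d)f_{d+1}\ \le\ (\mu d-\beta)f_d.\tag{4}$$
*Then, for every $\tau\le\bar\tau$, truncating $C$ by $\tau$ gives the subspace detection property.*

**Compare Theorem 3.3 with Fan et al. (2022).** Condition (4) can be rearranged as
$$(\mu d-\beta)\frac{\lambda}{\sigma_d^2+\lambda}+2\mu(m-d)\frac{\sigma_{d+1}^2}{\sigma_{d+1}^2+\lambda}\le\Delta.\tag{5}$$
The original proof splits each of two coefficients into three parts, applies the triangle inequality to the six terms, and estimates four remainder sums. This leads to the sufficient condition
$$2\mu d\,\frac{\lambda}{\sigma_d^2+\lambda}+2\mu(m-d)\frac{\sigma_{d+1}^2}{\sigma_{d+1}^2+\lambda}<\Delta,\tag{6}$$
which it then solves for $\lambda$. Our proof shares the starting formula (2), but replaces the expansion and its estimates with two substitutions in (3). Since $\beta\ge0$, condition (6) implies (5), and the first coefficient is at least halved. For example, when $\sigma_{d+1}=0$ and $\Delta>0$, the upper limit for $\lambda$ grows from $\Delta\sigma_d^2/(2\mu d-\Delta)$ to $\Delta\sigma_d^2/(\mu d-\alpha)$.

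### 3.3 Discussion on the Range of $\lambda$

Theorem 3.3 does not require solving for $\lambda$. We do so here to match the form of the published statement. Put
$$b_1=2\mu d-\Delta,\qquad b_2=2\mu(m-d)-\Delta,\qquad \rho=2\mu m\gamma^2-\Delta(1+\gamma^2).$$
The range printed in Theorem 3.7 of Fan et al. (2022) is
$$\frac{\rho-\sqrt{\rho^2-4b_1b_2}}{2b_1}<\frac{\lambda}{\sigma_d^2}<\frac{\rho+\sqrt{\rho^2-4b_1b_2}}{2b_1}.\tag{7}$$
It is presented there as the solution set of (6), but the sign of $\rho$ is reversed and a factor $\gamma^2$ is missing under the root. No proof of the statement with (7) is possible, as Section 4.2 shows. The following is the theorem with the actual solution set of (6).

**Corollary 3.4 (Theorem 3.7 of Fan et al., corrected).** *Let $X$ satisfy Definition 3.2, and let $\lambda>0$ satisfy*
$$\frac{-\rho-\sqrt{\rho^2-4\gamma^2b_1b_2}}{2b_1}<\frac{\lambda}{\sigma_d^2}<\frac{-\rho+\sqrt{\rho^2-4\gamma^2b_1b_2}}{2b_1},\tag{8}$$
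*where the endpoints are real. Then, for every $\tau\le\bar\tau$, truncating $C$ by $\tau$ gives the subspace detection property.*

### 3.4 Relative-Eigen-Gap and Stability

This subsection is independent of the preceding ones. Let $A$ be a symmetric nonnegative $n\times n$ matrix with positive degrees, let $D$ be its degree matrix, and let $L=I-D^{-1/2}AD^{-1/2}$. Denote the eigenvalues of $L$ by $0=\nu_1\le\dots\le\nu_n$. For $k<n$ and $\varepsilon>0$, put
$$\bar\nu=\frac1k\sum_{l\le k}\nu_l,\qquad \operatorname{reg}(L)=\frac{\nu_{k+1}-\bar\nu}{\bar\nu+\varepsilon}.$$
Let $\operatorname{Vol}(S)$ be the total degree of a set $S$. For partitions $\mathcal C,\mathcal C'$ into $k$ nonempty sets, put
$$\operatorname{MNCut}(\mathcal C)=\sum_{i=1}^k\frac{\sum_{u\in C_i,\,v\notin C_i}A_{uv}}{\operatorname{Vol}(C_i)},\qquad
\operatorname{dist}(\mathcal C,\mathcal C')=1-\frac1k\sum_{i,j}\frac{\operatorname{Vol}(C_i\cap C'_j)^2}{\operatorname{Vol}(C_i)\operatorname{Vol}(C'_j)}.$$

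**Theorem 3.5.** *Suppose $\varepsilon\le\bar\nu\le\eta\varepsilon$ and $R:=\operatorname{reg}(L)-(k-1)\eta/2>0$. Let $\delta=\max\{\operatorname{MNCut}(\mathcal C),\operatorname{MNCut}(\mathcal C')\}-k\bar\nu$. Then*
$$\operatorname{dist}(\mathcal C,\mathcal C')\le\frac2k\cdot\frac{\delta}{\varepsilon R}.$$

Here $k\ge2$, because $\bar\nu>0=\nu_1$. Hence, for $\delta>0$, we obtain the bound $\operatorname{dist}(\mathcal C,\mathcal C')<1.5\,\delta/(\varepsilon R)$ of Theorem 3.4 in Fan et al. (2022). For $\delta=0$ both sides vanish, so their inequality must be read as non-strict.

## 4 Examples

### 4.1 Tightness of Theorem 3.3

Fix an integer $a\ge2$ and $0<\gamma<1$, and let $m=a+2$ and $n=2^{a+1}$. Let $X$ have the columns
$$x_{s,u}=n^{-1/2}(1,\ s,\ \gamma u_1,\dots,\gamma u_a)^\top,\qquad s\in\{\pm1\},\ u\in\{\pm1\}^a.\tag{9}$$
These are noisy samples from the two lines spanned by $(1,\pm1,0,\dots,0)^\top$. The cluster label is $s$, and $k=d=2$.

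**Proposition 4.1.** *The matrix (9) satisfies Definition 3.2 with $\sigma_2=1$, $\sigma_3=\gamma$, $\mu=1/n$, $\beta=0$, $\bar\tau=n/2-1$, and any $\alpha\in(0,2/n)$. Moreover:*

1. *if $(1-a\gamma^2)\lambda>(a-1)\gamma^2$, then (4) holds for $\alpha$ close enough to $2/n$;*
2. *if $(1-a\gamma^2)\lambda<(a-1)\gamma^2$, then truncation by $\bar\tau$ fails the subspace detection property.*

Thus, when $a\gamma^2<1$, Theorem 3.3 locates the exact threshold
$$\lambda_*=\frac{(a-1)\gamma^2}{1-a\gamma^2}$$
between failure and success. Condition (6), in contrast, excludes every $\lambda\ge1$ on this family.

At $\lambda_*$, the two terms on the left of (5) are positive and sum to $2/n$. Suppose either term were multiplied by a constant less than one. The resulting condition would hold for some $\lambda<\lambda_*$ and $\alpha<2/n$, where detection fails. So neither term can be reduced by a constant factor.

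### 4.2 A counterexample to the printed range

In (9), take $a=5$, $\gamma^2=12/13$ and $\alpha=1/n$, so that $X$ is $7\times64$. Then $\Delta=1/n$, $b_1=3/n$, $b_2=9/n$ and $\rho=11/n$. The range (7) is
$$\frac{11-\sqrt{13}}6<\lambda<\frac{11+\sqrt{13}}6,$$
which contains $\lambda=2$. But $a\gamma^2>1$, so by Proposition 4.1 truncation by $\bar\tau$ fails for every $\lambda>0$.

## 5 Conclusion

After a shift by a common constant, the magnitudes of the LSR coefficients are monotone in the spectral weights. This gives a two-inequality proof of the corrected guarantee of Fan et al. (2022), under a weaker condition. A limitation shared with the original result is that $\alpha$ and $\beta$ are defined through the unknown clusters, so the condition cannot be checked from the data alone.

## A More theoretical results

The proof of Theorem 3.3 uses only (2) and conditions 1–3, so it also covers kernel LSR. Let $K=V\operatorname{diag}(\kappa_1,\dots,\kappa_n)V^\top$ be a kernel matrix with $\kappa_1\ge\dots\ge\kappa_n\ge0$, where $V$ satisfies conditions 1–3 for some $d<n$. Then $C=(K+\lambda I)^{-1}K$ has the form (2) with $m=n$ and $f_l=\kappa_l/(\kappa_l+\lambda)$. If (4) holds with these values, truncation by $\tau\le\bar\tau$ leaves no edge between clusters. This is the manifold detection property considered in Appendix C of Fan et al. (2022).

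## B Proof for the theoretical results

### B.1 Proof for Theorem 3.3

*Proof.* Fix $i$. By condition 3, every bracket in (3) lies in $[0,2\mu]$.

Let $j\in C_{\pi(i)}$ satisfy $|p_{ij}|>\alpha$. Raising the first $d$ weights in (3) to $1$ and the others to $f_{d+1}$ gives
$$h_{ij}\le\mu d-|p_{ij}|+2\mu(m-d)f_{d+1}<\mu d-\alpha+2\mu(m-d)f_{d+1}.$$
Let $j'\notin C_{\pi(i)}$. Lowering the first $d$ weights to $f_d$ and the others to $0$ gives
$$h_{ij'}\ge(\mu d-|p_{ij'}|)f_d\ge(\mu d-\beta)f_d.$$
By (4), $h_{ij}<h_{ij'}$, that is, $|c_{ij}|>|c_{ij'}|$. There are at least $\bar\tau\ge\tau$ such indices $j$, and $C$ is symmetric, so no $j'$ survives in column $i$. ∎

### B.2 Proof for Corollary 3.4

*Proof.* We have $\beta\ge0$, and conditions 1 and 3 give $\alpha<\mu d$. Hence $b_1>0$. With $t=\lambda/\sigma_d^2$, condition (8) therefore says that
$$0>b_1t^2+\rho t+\gamma^2b_2=(1+t)(\gamma^2+t)\left[\frac{2\mu d\,t}{1+t}+\frac{2\mu(m-d)\gamma^2}{\gamma^2+t}-\Delta\right].$$
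This is (6), which implies (4). Theorem 3.3 applies. ∎

### B.3 Proof for Theorem 3.5

*Proof.* Since $\nu_k\le k\bar\nu$, the gap $g=\nu_{k+1}-\nu_k$ satisfies
$$g\ge(\bar\nu+\varepsilon)\operatorname{reg}(L)-(k-1)\bar\nu\ge2\varepsilon R>0.$$

Let $P$ be the orthogonal projector onto the span of the orthonormal vectors $D^{1/2}\mathbf 1_{C_i}/\sqrt{\operatorname{Vol}(C_i)}$, and define $P'$ from $\mathcal C'$ in the same way. Expanding the traces gives
$$\operatorname{Tr}(LP)=\operatorname{MNCut}(\mathcal C),\qquad \|P-P'\|_F^2=2k-2\operatorname{Tr}(PP')=2k\operatorname{dist}(\mathcal C,\mathcal C').$$

Work in an orthonormal eigenbasis of $L$, and let $Q$ project onto its first $k$ vectors. The diagonal entries $q_l$ of $P$ lie in $[0,1]$ and sum to $k$. Hence
$$\sum_{l>k}q_l=\sum_{l\le k}(1-q_l)=\tfrac12\|P-Q\|_F^2,$$
and so
$$\delta\ge\operatorname{Tr}(LP)-k\bar\nu=\sum_{l>k}\nu_lq_l-\sum_{l\le k}\nu_l(1-q_l)\ge\frac g2\|P-Q\|_F^2.$$
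The same holds for $P'$. The triangle inequality now gives
$$2k\operatorname{dist}(\mathcal C,\mathcal C')\le\frac{8\delta}{g}\le\frac{4\delta}{\varepsilon R}.\qquad∎$$

### B.4 Proof for Proposition 4.1

*Proof.* The $n$ products of subsets of the coordinates $s,u_1,\dots,u_a$, divided by $\sqrt n$, form an orthonormal basis of the functions on $\{\pm1\}^{a+1}$. Take them as the columns of $V$, starting with $1,s,u_1,\dots,u_a$. The rows of $X$ are these first $m$ vectors multiplied by $1,1,\gamma,\dots,\gamma$, which are therefore the nonzero singular values.

All entries of $V$ are $\pm n^{-1/2}$. For $i=(s,u)$ and $j=(s',u')$,
$$n\,p_{ij}=1+ss',\qquad n\,c_{ij}=f_2(1+ss')+f_3\,u^\top u',$$
where $f_2=1/(1+\lambda)$ and $f_3=\gamma^2/(\gamma^2+\lambda)$. This verifies conditions 1–3 with the stated parameters. Clearing denominators shows that the two cases of the proposition are $af_3<f_2$ and $af_3>f_2$.

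Condition (4) reads $2-n\alpha+2af_3\le2f_2$. If $af_3<f_2$, it holds for $\alpha$ close enough to $2/n$.

Suppose $af_3>f_2$, and consider column $(s,u)$. The point $(-s,u)$ of the other cluster has coefficient $af_3/n>0$. The point $(s,-u)$ of the same cluster has a coefficient of magnitude
$$|2f_2-af_3|/n<af_3/n.$$
So at most $n/2-2$ off-diagonal entries from the same cluster have magnitude at least $af_3/n$. Truncation by $n/2-1$ must then keep a nonzero entry from the other cluster. If the diagonal is counted and kept, the same argument applies with $\bar\tau=n/2$. ∎
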